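\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{lemma}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[Thm]{Definition}
\newtheorem{result}[Thm]{Result}
\newtheorem{condition}[Thm]{Condition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Reg}{\mathcal{R}_n}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Van}{\operatorname{Van}}
\allowdisplaybreaks

\title[Circular law on a linear span]{The circular law on the linear span of
correlated non-Hermitian random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $d=O(n)$ random $n\times n$ matrices with jointly subgaussian
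entries. Different positions are i.i.d., while the $d$ entries at one position
may be dependent. We ask whether the circular law holds simultaneously for all
normalized complex linear combinations of the matrices. For independent
matrices, including sign matrices, we prove that it does if and only if
$d=o(n)$. Under arbitrary dependence it does if $d=o(n/\log n)$.

We also study the regime $d/n\to\alpha$, assuming that the entries of the
combinations have planar densities with polynomially bounded Lipschitz
constants. The logarithmic potential of every limiting spectrum is then at most
that of the circular law, with equality outside a set of circular mass at most
$\alpha$. Hence the $d$ coefficients can displace at most $d+o(n)$ eigenvalues,
which is optimal for $\alpha\le1$. Conversely, every probability measure with
these two properties occurs, provided its potential is at least $\log|z|$. This
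determines all rotation invariant limits.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

This paper is about the spectra of many entrywise correlated non-Hermitian
random matrices. Jana and Rani \cite{JR} studied the joint linear eigenvalue
statistics of two such matrices, building on the central limit theorems
\cite{RS,CES} for a single matrix. Bourgade, Cipolloni and Huang \cite{BCH} found
the joint fluctuations at finitely many times of a matrix diffusion. On the
local scale, Kolupaiev \cite{Ko} proved independence of the spectra of a
correlated Hermitian pair, and Fyodorov and Lacroix-A-Chez-Toine \cite{FL}
studied non-Hermitian parametric correlations. Shapiro \cite{Sh} considered
level crossings in the pencil spanned by two random matrices. In these works the
number of matrices stays fixed.

For an $n\times n$ matrix $Y$ with eigenvalues $\lambda_1,\dots,\lambda_n$, the
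\emph{empirical spectral measure} and the \emph{linear eigenvalue statistic} of
a test function $f$ are
\[
\mu_Y=\frac1n\sum_{i=1}^n\delta_{\lambda_i},\qquad
\mathrm L_n(f,Y)=\sum_{i=1}^nf(\lambda_i).
\]
If the entries of $\sqrt n\,Y$ are i.i.d.\ with a fixed law of mean zero and
variance one, then $\mu_Y$ tends to the uniform law $\mu_0$ on the unit disc.
This is the \emph{circular law} \cite{Gi,Ba,TV}.

Now take $d$ such matrices and form all their normalized linear combinations
$X_\theta$. Any two of these are entrywise correlated, as in \cite{JR}, and each
one obeys the circular law. We ask what the spectrum can be when $\theta$ is
chosen \emph{after} the matrices are revealed. This is a question of Dvoretzky
type \cite{Mi}. For Gaussian Hermitian matrices, concentration of measure gives
the semicircle law on the whole span as long as $d=o(n^2)$. In the non-Hermitian
case an algebraic obstruction appears much earlier, because one can solve for
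$\theta$ so that $d-1$ eigenvalues vanish, up to $d=n+1$.

We show that this obstruction gives the true threshold. For independent
subgaussian matrices, the circular law holds on the whole span exactly when
$d=o(n)$ (Theorem \ref{thm:uniform}). For smooth complex entries with arbitrary
dependence, it also gives the true constant (Theorem \ref{thm:limits}). If
$d\sim\alpha n$, every limiting spectrum is obtained from $\mu_0$ by rearranging
the mass of a set of $\mu_0$-measure at most $\alpha$, and a large explicit class
of rearrangements does occur. We know of no earlier circular law that is uniform
over a span of growing dimension. Work on inverse eigenvalue problems
\cite{Fr,HRW} shows that $n$ generic parameters suffice to prescribe a generic
spectrum. It does not control the norm of the solution, which is essential here.

The usual proof of the circular law needs a lower bound on the least singular
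value. No such bound holds on a span, which contains singular matrices as soon
as $d\ge2$. We use instead that a failure of the circular law makes the
characteristic polynomial exponentially small on an open set. This forces many
linear constraints on a few rows. Bai and Hu \cite{BH} also use the constraints
on a row as $z$ runs over a small disc, for a single matrix. We make the
constraints uniform in $\theta$ by Warren's bound on sign patterns \cite{Wa} and
the double sampling argument of \cite{VC,HW}. The sharp constant comes from a
bound on the joint density of the eigenvalues. Its proof is inspired by
\'Sniady's regularization of spectra and his volume estimates in Schur
coordinates \cite{Sn1,Sn2}.

Section \ref{sec:main} states the two theorems and the two estimates behind
them. Section \ref{sec:red} contains preliminary reductions, and Section
\ref{sec:spectra} deduces the theorems from the estimates. The estimates are
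proved in Sections \ref{sec:small} and \ref{sec:density}.

\section{Notations}

Let $\D$ be the open unit disc, $\dd^2z$ the area measure, and
$\mu_0=\pi^{-1}\mathbf 1_{\D}\,\dd^2z$. The potential of a compactly supported
finite measure $\mu$ is $U_\mu(z)=\int\log|z-w|\,\dd\mu(w)$. We write
$U_0=U_{\mu_0}$, so that
\[
U_0(z)=\tfrac12(|z|^2-1)\ \ (|z|\le1),\qquad U_0(z)=\log|z|\ \ (|z|\ge1),\qquad
\int U_0\,\dd\mu_0=-\tfrac14 .
\]
The set $\Omega_\mu=\{U_\mu<U_0\}$ is open, since $U_\mu$ is upper
semicontinuous. The Riesz measure of a subharmonic function $u$ is
$\Delta u/2\pi$.

The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_\HS$. A
\emph{$k$-minor} of a matrix is the determinant left after \emph{deleting} $k$
rows and $k$ columns. We put $\Van(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j)$.
The unit sphere of $\C^d$ is $\Sph$, and
$\theta\cdot\chi=\sum_t\theta_t\chi^{(t)}$.

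The constants $c,C>0$ depend only on the constant $K$ introduced below, and may
change from line to line. Estimates are asserted for all sufficiently large $n$.
Throughout,
\[
\eta_0=n^{-1/10},\qquad \omega=n^{0.91}.
\]

\section{Main result}\label{sec:main}

Fix $K\ge1$. Let $1\le d\le Kn$, and let
$\chi=(\chi^{(1)},\dots,\chi^{(d)})$ be a random vector in $\C^d$. Both $d$ and
the law of $\chi$ may depend on $n$. Given independent copies $\chi_{ij}$ of
$\chi$, define the $n\times n$ matrices
\[
X^{(t)}=\big(n^{-1/2}\chi^{(t)}_{ij}\big)_{i,j\le n},\qquad
X_\theta=\sum_{t=1}^d\theta_tX^{(t)},\qquad\theta\in\C^d .
\]

\begin{condition}\label{cond:A}
For every $\theta\in\Sph$,
\[
\E[\theta\cdot\chi]=0,\qquad \E|\theta\cdot\chi|^2=1,\qquad
\E\exp(|\theta\cdot\chi|^2/K)\le2 .
\]
\end{condition}

The entries may be real, complex or discrete, and nothing is assumed about
$\E(\theta\cdot\chi)^2$. The variance condition amounts to a choice of basis in
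the span. For example, a subgaussian pair with fixed correlation $|\gamma|<1$ is
brought to this form by Gram--Schmidt orthogonalization. The matrices $X_\theta$
with $\theta\in\Sph$ are then exactly the combinations with entries of variance
$1/n$. Some results need a smoothness assumption as well.

\begin{condition}\label{cond:B}
For every $\theta\in\Sph$, the variable $\theta\cdot\chi$ has a density on $\C$
with Lipschitz constant at most $n^K$.
\end{condition}

Any vector satisfying Condition \ref{cond:A} satisfies both conditions, with a
larger $K$, after one adds an independent complex Gaussian vector of covariance
$n^{-100}I$ and renormalizes.

\begin{Thm}[Uniform circular law]\label{thm:uniform}
Assume Condition \ref{cond:A} and one of the following:
\begin{enumerate}[(i)]
\item $d=o(n/\log n)$;
\item $d=o(n)$, and $\chi^{(1)},\dots,\chi^{(d)}$ are independent;
\item $d=o(n)$, and Condition \ref{cond:B} holds.
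\end{enumerate}
Then almost surely, for every bounded continuous $f$,
\begin{equation}\label{eq:uniform}
\sup_{\theta\in\Sph}\Big|\frac1n\mathrm L_n(f,X_\theta)-\int f\,\dd\mu_0\Big|
\longrightarrow0 .
\end{equation}
If $d\ne o(n)$, there is an $f$ for which \eqref{eq:uniform} fails for every
realization of the matrices.
\end{Thm}

To describe the failure, let $\mathcal S$ be the set of all weak subsequential
limits of $\mu_{X_{\theta_n}}$, where $\theta_n\in\Sph$ may depend on the
matrices. Define two sets of compactly supported probability measures by
\[
\mathcal M_\alpha=\{\mu:\ U_\mu\le U_0,\ \ \mu_0(\Omega_\mu)\le\alpha\},\qquad
\mathcal M_\alpha^*=\{\mu\in\mathcal M_\alpha:\ U_\mu(z)\ge\log|z|\text{ on }\C\}.
\]

\begin{Thm}[Limiting spectra in the span]\label{thm:limits}
Assume Conditions \ref{cond:A} and \ref{cond:B}, and let
$d/n\to\alpha\in[0,\infty)$. Then almost surely
\[
\mathcal M_\alpha^*\subset\mathcal S\subset\mathcal M_\alpha ,
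\]
and every element of $\mathcal M_\alpha^*$ is a limit along the full sequence.
\end{Thm}

Both theorems rest on estimates for matrices whose regularized determinants are
typical while their actual determinants are too small. For $\eta>0$ put
\[
F_\eta(Y,z)=\frac1{2n}\log\det\big((Y-z)^*(Y-z)+\eta^2\big).
\]

\begin{defn}
Let $K_0=K_0(K)\ge1$ be the constant chosen in Lemma \ref{lem:regular}. The set
$\Reg$ of \emph{regular} matrices consists of those $Y$ with $\|Y\|\le K_0$ and
\[
|F_\eta(Y,z)-U_0(z)|\le5\eta_0\qquad
\text{for }\eta\in\{\eta_0,2\eta_0\},\ |z|\le K_0+1 .
\]
A matrix $Y$ is \emph{$\delta$-deficient} on a compact set $Q\subset\D$ if
$|\det(Y-z)|\le e^{nU_0(z)-\delta n}$ for all $z\in Q$.
\end{defn}

\begin{Thm}[Small determinants]\label{thm:small}
Assume Condition \ref{cond:A}. Fix a closed disc $B\subset\D$ of radius $r$, and
let $n^{-1/50}\le\delta\le r^2/8$. Let $\Theta\subset\Sph$ be a semialgebraic
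set lying in a coordinate subspace of dimension $d'$. Put
\[
s_k=\max\Big\{\frac{\delta n}{8k^{3/2}},\,n^{1/50}\Big\},\qquad
\rho_k=\frac2n+\sup_{\theta\in\Theta,\,w\in\C}
\Prob\big(|\theta\cdot\chi-w|\le e^{-s_k/3}\big).
\]
Then $\rho_k\le1-c$, and
\[
\Prob\big(\exists\,\theta\in\Theta:\ X_\theta\text{ is regular and
$\delta$-deficient on }B\big)
\le n^{Cd'}\sum_{1\le k\le\omega}\rho_k^{\,c\delta^2nk^{1/3}} .
\]
\end{Thm}

\begin{Thm}[Density of the eigenvalues]\label{thm:density}
Assume Conditions \ref{cond:A} and \ref{cond:B}. Uniformly in $\theta\in\Sph$
and in permutation invariant Borel sets $\mathcal A\subset\C^n$, the eigenvalues
$\lambda(X_\theta)$ satisfy
\[
\Prob\big(X_\theta\in\Reg,\ \lambda(X_\theta)\in\mathcal A\big)
\le e^{n^2/4+o(n^2)}\int_{\mathcal A}|\Van(\lambda)|^2\,\dd\lambda .
\]
\end{Thm}

We close the section with some comments on Theorem \ref{thm:limits}. Its
hypotheses are in force in (A)--(C).

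\begin{enumerate}[(A)]
\item By Lemma \ref{lem:potential}, each $\mu\in\mathcal S$ has the form
$\mu_0|_{\C\setminus\Omega_\mu}+\nu$, where $\nu\ge0$ has mass at most $\alpha$.
In this sense $d$ coefficients displace at most $d+o(n)$ eigenvalues. For real
continuous $f$, the upper limit of the left side of \eqref{eq:uniform} is
therefore at most $\alpha(\max_{\overline\D}f-\min_{\overline\D}f)$.

\item For $\alpha\le1$ the constant is optimal. There are always
$\theta_n\in\Sph$ for which $0$ is an eigenvalue of $X_{\theta_n}$ of algebraic
multiplicity at least $\min(d-1,n)$. We show in Section \ref{sec:spectra} that
almost surely every such sequence satisfies
\[
\mu_{X_{\theta_n}}\longrightarrow\alpha\delta_0+\mu_0|_{\{|z|^2\ge\alpha\}} .
\]

\item A rotation invariant probability measure has
$U_\mu(z)=\int\log\max(|z|,|w|)\,\dd\mu(w)\ge\log|z|$. So it lies in
$\mathcal S$ if and only if it lies in $\mathcal M_\alpha$. For example, the
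uniform law on $\{|z|=r\}$ occurs exactly when $\alpha\ge1$ and $r\le e^{-1/2}$.

\item We expect $\mathcal S=\mathcal M_\alpha$, but we do not prove this. Nor do
we prove Theorem \ref{thm:limits} without Condition \ref{cond:B}, or decide
whether the logarithm in Theorem \ref{thm:uniform}(i) can be removed.
\end{enumerate}

\section{Primary reductions}\label{sec:red}

\subsection{Regularity on the whole span}

The concentration step below follows Guionnet and Zeitouni \cite{GZ}.

\begin{result}[Talagrand \cite{Ta}]\label{res:tal}
Let $F$ be a convex $b$-Lipschitz function of independent complex variables of
modulus at most $a$. Then $\Prob(|F-\E F|>x)\le Ce^{-cx^2/(ab)^2}$.
\end{result}

\begin{lemma}\label{lem:regular}
Assume Condition \ref{cond:A}. If $K_0=K_0(K)$ is large enough, then with
probability at least $1-2e^{-n}$ all the matrices $X_\theta$, $\theta\in\Sph$,
are regular.
\end{lemma}

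\begin{proof}
For unit vectors $\theta,x,y$, the variable $x^*X_\theta y$ is subgaussian with
variance proxy $C/n$. A union bound over $\frac16$-nets of the three spheres
involves at most $C^{d+2n}$ triples. For large $K_0$ it gives
$\sup_\Sph\|X_\theta\|\le K_0$ outside an event of probability $e^{-n}$.

Now fix $\theta$, $z$ and $\eta\in\{\eta_0,2\eta_0\}$. Write $X=X_\theta$ and
$F=F_\eta(\cdot,z)$.

\textbf{Upper bound on $\E F$:} Let $e_k(Y)$ be the sum of the squared moduli of
the $k$-minors of $Y-z$. By the Cauchy--Binet formula,
\begin{equation}\label{eq:CB}
e^{2nF(Y)}=\sum_{k=0}^n\eta^{2k}e_k(Y).
\end{equation}
Distinct multilinear monomials in the entries of $X$ are orthogonal in $L^2$.
Thus the part of $\det(X-z)$ of degree $j$ has squared norm
$a_j=\binom njj!\,n^{-j}|z|^{2(n-j)}$, and
\[
\sum_ja_j=\frac{n!}{n^n}\sum_{l\le n}\frac{(n|z|^2)^l}{l!}
\le3\sqrt n\,e^{2nU_0(z)} .
\]
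Up to sign, each $k$-minor is the derivative of the determinant with respect to
a set of $k$ entries, and there are $k!$ such sets. Therefore
\[
\E e_k(X)=\frac{n^k}{k!}\sum_j\binom jka_j\le\frac{n^{2k}}{(k!)^2}\sum_ja_j .
\]
Hence $\E e^{2nF}\le3\sqrt n\,e^{2nU_0(z)+2n\eta}$, and Jensen's inequality gives
$\E F\le U_0(z)+\eta+o(\eta_0)$.

\textbf{Lower bound on $\E F$:} Put
\[
H=\begin{pmatrix}0&Y-z\\(Y-z)^*&0\end{pmatrix},\qquad G=(H-\mathrm i\eta)^{-1},
\]
so that $F(Y)=\frac1{2n}\log|\det(H-\mathrm i\eta)|$. Third derivatives of $F$ in
a single entry are bounded by $C/(n\eta^3)$. The Wirtinger derivative in $Y_{ij}$
satisfies $\partial_{ij}^2F=-G_{n+j,i}^2/2n$, so
$\sum_{ij}|\partial_{ij}^2F|\le\eta^{-2}$.

Let $\widetilde X$ be an independent complex Ginibre matrix with entries of
variance $1/n$. Differentiate $\E F(\sqrt{1-t}\,X+\sqrt t\,\widetilde X)$ in $t$
and apply the second order cumulant expansion in each entry. The terms with
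$\partial_{ij}\bar\partial_{ij}F$ cancel. The terms with $\partial_{ij}^2F$ and
their conjugates sum to $O(n^{-1}\eta^{-2})$. The remainders sum to
$O(n^{-1/2}\eta^{-3})$. Thus $\E F(X)=\E F(\widetilde X)+o(\eta_0)$.

The spectrum of $\widetilde X$ is rotation invariant in law. By Kostlan's theorem
\cite{Kos}, its set of squared moduli has the law of $\{\gamma_j/n\}_{j\le n}$,
with independent $\gamma_j\sim\mathrm{Gamma}(j,1)$. Since
$F(Y)\ge U_{\mu_Y}(z)$ and $\E\log\gamma_j\ge\log j-1/j$,
\[
\E F(\widetilde X)\ge\frac1n\sum_{j=1}^n
\E\max\Big\{\log|z|,\frac12\log\frac{\gamma_j}n\Big\}
\ge\int_0^1\max\Big\{\log|z|,\frac12\log x\Big\}\dd x-\frac{C\log n}n .
\]
The integral equals $U_0(z)$.

\textbf{Concentration:} We have $F=\frac1{2n}\Tr\phi(H)$ with
$\phi(x)=\frac12\log(x^2+\eta^2)$, and $\int|\phi''|\le C/\eta$. So $F$ is a
difference of two convex functions of $Y$, each Lipschitz with constant
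$C/(\eta\sqrt n)$ for $\|\cdot\|_\HS$.

Form $\widehat X$ by replacing with zero the entries of $X$ of modulus above
$n^{-1/2}\log n$. Condition \ref{cond:A} gives
\[
\E\exp\big(n\|X-\widehat X\|_\HS^2/2K\big)
\le\big(1+2e^{-\log^2n/2K}\big)^{n^2}\le2 .
\]
Hence $\|X-\widehat X\|_\HS\le n^{1/4}$ in mean, and also outside an event of
probability $e^{-cn^{3/2}}$. Such a perturbation changes $F$ by $o(\eta_0)$.
Result \ref{res:tal} gives
$\Prob(|F(\widehat X)-\E F(\widehat X)|>\eta_0)\le Ce^{-cn^{8/5}/\log^2n}$.
Altogether,
\[
\Prob\big(|F(X)-U_0(z)|>4\eta_0\big)\le e^{-cn^{3/2}} .
\]
Take a union bound over a $\frac1n$-net of pairs $(\theta,z)$, which has at most
$n^{Cn}$ points. This proves the lemma, because $F_\eta$ is a
$\eta^{-1}$-Lipschitz function of $Y-z$ for the operator norm.
\end{proof}

\subsection{Minors of regular matrices}

\begin{lemma}\label{lem:minors}
Let $Y\in\Reg$ and $|z|\le K_0+1$.
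\begin{enumerate}[(a)]
\item Every $k$-minor of $Y-z$ has modulus at most
$\eta_0^{-k}e^{nU_0(z)+\omega}$. For $k=0$ this holds for all $z\in\C$.
\item For some $k\le\omega$, some $k$-minor of $Y-z$ has modulus at least
$e^{nU_0(z)-\omega}$.
\item If $\|E\|\le n^{-2}$, then
$|\det(Y+E-z)-\det(Y-z)|\le\|E\|\,e^{nU_0(z)+\omega}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:CB}. For $k=0$ it extends to $\C$ by the maximum
principle for $z^{-n}\det(Y-z)$ outside $\D$.

For (b), let $\sigma_i$ be the singular values of $Y-z$, and put
$x_i=\eta_0^2/(\sigma_i^2+\eta_0^2)$. Then
\[
\log2\,\sum_ix_i\le\frac12\sum_i\log(1+3x_i)=n(F_{2\eta_0}-F_{\eta_0})
\le10n^{0.9}.
\]
So $k=\#\{i:\sigma_i\le\eta_0\}$ is at most $Cn^{0.9}$. If $\sigma_i>\eta_0$,
then $\log\sigma_i\ge\frac12\log(\sigma_i^2+\eta_0^2)-x_i$. Otherwise
$\log(\sigma_i^2+\eta_0^2)<0$. It follows that
$\prod_{\sigma_i>\eta_0}\sigma_i\ge e^{nU_0(z)-Cn^{0.9}}$. The square of this
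product is at most $e_k(Y)$, which is a sum of at most $n^{2k}$ terms. This
gives (b).

For (c), every $E'$ with $\|E'\|\le n^{-2}$ satisfies
$|\det(Y+E'-z)|\le\prod_i(\sigma_i+n^{-2})\le2e^{nF_{\eta_0}}$. Apply the Schwarz
lemma along the disc $E'=\zeta E/\|E\|$, $|\zeta|\le n^{-2}$.
\end{proof}

\subsection{Limits of potentials}

We use two standard facts \cite[Section 3.2]{Ho}. First, a sequence of
subharmonic functions that is locally uniformly bounded above either tends to
$-\infty$ locally uniformly, or has a subsequence converging in
$L^1_{\mathrm{loc}}$ to a subharmonic function. Second, suppose $\mu_n\to\mu$
weakly with supports in a fixed compact set. Then $U_{\mu_n}\to U_\mu$ in
$L^1_{\mathrm{loc}}$, and $\limsup U_{\mu_n}(z_n)\le U_\mu(z)$ whenever
$z_n\to z$.

For a probability measure $\mu$, the mean of $U_\mu$ over $\{|z|=r\}$ is at least
$\log r$. Hence $U_\mu\le U_0$ implies $\Omega_\mu\subset\D$ and
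$\operatorname{supp}\mu\subset\overline\D$.

\begin{lemma}\label{lem:descent}
Let $Y_n\in\Reg$ and $\mu_{Y_n}\to\mu$ along a subsequence. Then $U_\mu\le U_0$.
For each compact $Q\subset\Omega_\mu$ there is a $\delta>0$ such that $Y_n$ is
$\delta$-deficient on $Q$ for all large $n$ in the subsequence.
\end{lemma}

\begin{proof}
Lemma \ref{lem:minors}(a) gives $U_\mu\le U_0$ almost everywhere, hence
everywhere. By the second fact above,
$\limsup\max_Q(U_{\mu_{Y_n}}-U_0)\le\max_Q(U_\mu-U_0)<0$.
\end{proof}

The next lemma is of a kind familiar from partial balayage \cite{GS}. See
\cite{APR} for a more general form of its first part.

\begin{lemma}\label{lem:potential}
Let $u\le U_0$ be subharmonic on $\C$, with $u\not\equiv-\infty$ and Riesz
measure $\varrho$. Let $\mu\in\mathcal M_1$ and $\Omega=\Omega_\mu$.
\begin{enumerate}[(a)]
\item The absolutely continuous part of $\varrho$ has density $1/\pi$ almost
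everywhere on $\D\cap\{u=U_0\}$. In particular $\mu=\mu_0|_{\Omega^c}+\nu$, where
$\nu\ge0$ has mass $\mu_0(\Omega)$ and is singular to $\mu_0|_{\Omega^c}$.
\item If $\varrho\ge\nu$, then $u\le U_\mu$. If also $u=U_0$ almost everywhere on
$\D\setminus\Omega$, then $\varrho=\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $z_0$ belong to $\D\cap\{u=U_0\}$ and be a density point of this set. Put
$h_r(w)=r^{-2}(U_0-u)(z_0+rw)\ge0$. On any fixed disc and for small $r$, the
functions $|w|^2/2-h_r(w)$ are subharmonic, uniformly bounded above, and zero at
the origin. So they are precompact in $L^1_{\mathrm{loc}}$ as $r\to0$. Since
$h_r\to0$ locally in measure, $h_r\to0$ in $L^1_{\mathrm{loc}}$. Taking
Laplacians gives $r^{-2}\varrho(\{|z-z_0|<r\})\to1$. The differentiation theorem
for measures proves the first claim. The second is the case $u=U_\mu$.

(b) Write $u=u_1+U_\nu$ with $u_1$ subharmonic, and $U_\mu=v+U_\nu$, where $v$ is
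the potential of $\mu_0|_{\Omega^c}$. The function $v$ is continuous on $\C$ and
harmonic in $\Omega$. So $u_1-v$ is upper semicontinuous on $\C$ and subharmonic
in $\Omega$. On $\Omega^c$ it equals $u-U_0\le0$. The maximum principle gives
$u_1\le v$, that is, $u\le U_\mu$.

Under the last hypothesis, (a) gives $\varrho\ge\mu_0|_{\Omega^c}$. This measure
is singular to $\nu$, so $\varrho\ge\mu$. Finally $\varrho(\C)\le1$, because
$u\le\log|z|$ near infinity.
\end{proof}

\section{Limiting spectra in the span}\label{sec:spectra}

Here we deduce Theorems \ref{thm:uniform} and \ref{thm:limits} from Theorems
\ref{thm:small} and \ref{thm:density}. By Lemma \ref{lem:regular} and the
Borel--Cantelli lemma, we may work on the event that all $X_\theta$,
$\theta\in\Sph$, are regular for large $n$. On this event \eqref{eq:uniform} is
equivalent to $\mathcal S=\{\mu_0\}$. Write $p_\theta(z)=\det(z-X_\theta)$. A
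disc is called rational if its center and radius are rational.

\subsection{Proof of Theorem \ref{thm:uniform}}

\textbf{Necessity of $d=o(n)$:} Let $m=\min(d-1,n)$. The $m$ lowest coefficients
of $p_\theta$ are homogeneous polynomials of positive degree in $d>m$ variables.
They have a common zero $\theta\in\Sph$, and then
$\mu_{X_\theta}(\{0\})\ge m/n$. If $d\ne o(n)$, this contradicts
\eqref{eq:uniform} for a narrow bump function at the origin.

\textbf{Sufficiency:} Case (iii) is Theorem \ref{thm:limits} with $\alpha=0$,
because $\mathcal M_0=\{\mu_0\}$. For the other cases, fix a rational closed disc
$B\subset\D$ of radius $r$ and a rational $\delta\in(0,r^2/8]$. By Lemma
\ref{lem:descent}, it suffices to show that almost surely, for large $n$, no
$X_\theta$ with $\theta\in\Sph$ is $\delta$-deficient on $B$.

In case (i), Theorem \ref{thm:small} with $\Theta=\Sph$ gives the summable bound
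$n^{Cd+1}e^{-c\delta^2n}$.

In case (ii), put $\varepsilon_0=\exp(-n^{0.99})$. Let $\Theta$ consist of those
$\theta\in\Sph$ with at least $\sqrt n$ coordinates of modulus at least
$\varepsilon_0$. For each such coordinate, the real or the imaginary part of
$\theta_t\chi^{(t)}$ has variance at least $|\theta_t|^2/2$. The same choice of
part works for at least half of these coordinates. By \eqref{eq:PZ} below, each
of these parts lies in any given interval of length $\varepsilon_0/2$ with
probability at most $1-c$.

The Kolmogorov--Rogozin inequality \cite{Ro} says that a sum of $N$ independent
real variables with this property lies in any such interval with probability at
most $CN^{-1/2}$. For $k\le\log^3n$ we have $e^{-s_k/3}\le\varepsilon_0/4$, and
so $\rho_k\le Cn^{-1/4}$. For $k>\log^3n$ we use $\rho_k\le1-c$ and
$k^{1/3}>\log n$. Theorem \ref{thm:small} therefore bounds the contribution of
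$\Theta$ by
\[
n^{Cd+1}e^{-c\delta^2n\log n},
\]
which is summable because $d=o(n)$.

Suppose next that $\theta\in\Sph\setminus\Theta$ and that $X_\theta$ is
$\delta$-deficient on $B$. There is a $\theta'\in\Sph$ with fewer than $\sqrt n$
nonzero coordinates and $\|\theta-\theta'\|\le2\sqrt d\,\varepsilon_0$. By Lemma
\ref{lem:minors}(c), on $B$ we have
\[
|p_{\theta'}|\le e^{nU_0}\big(e^{-\delta n}+2K_0\sqrt d\,\varepsilon_0e^\omega\big)
\le e^{nU_0-n^{0.98}} .
\]
Thus $X_{\theta'}$ is $n^{-1/50}$-deficient on $B$. Apply Theorem
\ref{thm:small} to each of the at most $(d+1)^{\sqrt n}$ possible supports. The
total probability is at most $n^{C\sqrt n}e^{-cn^{0.96}}$, which is again
summable. \qed

\subsection{The inclusion $\mathcal S\subset\mathcal M_\alpha$}\label{sub:outer}

Let $Q\subset\D$ be a finite union of rational closed discs with
$\mu_0(Q)>\alpha$, and let $\delta>0$ be rational. By Lemma \ref{lem:descent}, it
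suffices to show that almost surely, for large $n$, no $X_\theta$ with
$\theta\in\Sph$ is $\delta$-deficient on $Q$.

Fix an $e^{-\delta n}$-net of $\Sph$ of cardinality at most
\begin{equation}\label{eq:net}
(3e^{\delta n})^{2d}=e^{2\alpha\delta n^2+o(n^2)} .
\end{equation}
Suppose some $X_\theta$ is $\delta$-deficient on $Q$, and let $\theta'$ be a
nearest net point. Lemma \ref{lem:minors} gives
$|p_{\theta'}|\le e^{nU_0-\delta n+2\omega}$ on $Q$, and
$|p_{\theta'}|\le e^{nU_0+\omega}$ on $\D$. So the eigenvalues of $X_{\theta'}$
satisfy
\begin{equation}\label{eq:lowenergy}
\max_i|\lambda_i|\le K_0,\qquad
\sum_iU_0(\lambda_i)=\int\log|p_{\theta'}|\,\dd\mu_0
\le-\frac n4-\delta n\mu_0(Q)+2\omega .
\end{equation}

For $0\le x\le1$ and $\lambda\in\C$ we have
$|\lambda|^x\le e^{U_0(\lambda)+\kappa(x)}$, where
$\kappa(x)=\frac12(x\log x-x+1)$ and $\int_0^1\kappa=\frac18$. Expanding the
Vandermonde determinant, we obtain
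\[
|\Van(\lambda)|\le n!\,\exp\Big(n\sum_iU_0(\lambda_i)+n\sum_{j=0}^{n-1}\kappa(j/n)\Big).
\]
Thus $|\Van(\lambda)|^2\le\exp(-n^2/4-2\delta\mu_0(Q)n^2+o(n^2))$ on the set
\eqref{eq:lowenergy}. This set has volume at most $(\pi K_0^2)^n$. By Theorem
\ref{thm:density}, a given $X_{\theta'}$ is regular and satisfies
\eqref{eq:lowenergy} with probability at most
\[
e^{-2\delta\mu_0(Q)n^2+o(n^2)} .
\]
Since $\mu_0(Q)>\alpha$, the product of this with \eqref{eq:net} is summable.
\qed

\begin{proof}[Proof of (B)]
Let $\mu=\alpha\delta_0+\mu_0|_{\{|z|^2\ge\alpha\}}$. A direct computation gives
$U_\mu\le U_0$ and $\Omega_\mu=\{|z|^2<\alpha\}$, so $\nu=\alpha\delta_0$. Any
limit point $\mu'$ of the sequence in (B) satisfies $\mu'\ge\nu$ and
$\mu'\in\mathcal M_\alpha$. Lemma \ref{lem:potential}(b) gives
$U_{\mu'}\le U_\mu$, so $\Omega_{\mu'}\supset\Omega_\mu$. These sets differ by a
null set, since $\mu_0(\Omega_{\mu'})\le\alpha$. The same lemma now gives
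$\mu'=\mu$.
\end{proof}

\subsection{The inclusion $\mathcal M_\alpha^*\subset\mathcal S$}

Let $\mu\in\mathcal M_\alpha^*$ and $0<a<1$. Let $\mu^a$ be the sum of
$\mu_0|_{\{|z|>a\}}$ and $a^2$ times the image of $\mu$ under $z\mapsto az$. Then
\[
(U_0-U_{\mu^a})(z)=a^2(U_0-U_\mu)(z/a),
\]
and $\mu^a\to\mu$ as $a\to1$. The function $U_0(z)-\log|z|$ is positive in $\D$
and nonincreasing in $|z|$. Hence $\mu^a\in\mathcal M_\alpha^*$, and the measures
satisfying
\begin{equation}\label{eq:strict}
\beta:=\mu_0(\Omega_\mu)<1,\qquad U_\mu(z)>\log|z|\quad\text{for }0<|z|<1
\end{equation}
are dense in $\mathcal M_\alpha^*$. By a diagonal argument over a countable dense
subset, it suffices to realize one fixed $\mu$ satisfying \eqref{eq:strict},
almost surely and along the full sequence.

Write $\mu=\mu_0|_{\Omega^c}+\nu$ as in Lemma \ref{lem:potential}. Put
$m=\min(d-1,\lfloor\beta n\rfloor)$, so that $m/n\to\beta$. Choose deterministic
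monic polynomials $q_n$ of degree $m$ whose zero counting measures, divided by
$n$, converge to $\nu$. For $\theta\in\C^{m+1}\subset\C^d$, impose the condition
\begin{equation}\label{eq:divides}
q_n(z)\ \text{ divides }\ p_\theta(z)-z^n .
\end{equation}
This is a system of $m$ polynomial equations in $m+1$ unknowns, and $\theta=0$
solves it. An irreducible component through $0$ of the solution set has positive
dimension, so it is connected and unbounded. It therefore contains a unit vector
$\theta_n$. We claim that $\mu_{X_{\theta_n}}\to\mu$.

Let $\mu'$ be a limit point. Subsection \ref{sub:outer}, applied to the first
$m+1$ matrices, gives $\mu'\in\mathcal M_\beta$. Put
$u_n=\frac1n\log|p_{\theta_n}(z)-z^n|$, so that $u_n\le U_0+o(1)$. Pass to a
subsequence along which $\frac1n\log|p_{\theta_n}|\to U_{\mu'}$ and $u_n\to u$
almost everywhere. Here either $u\equiv-\infty$, or $u$ is a subharmonic
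$L^1_{\mathrm{loc}}$ limit. In the second case $u\le U_0$, and the Riesz measure
of $u$ dominates $\nu$ by \eqref{eq:divides}. In both cases $u\le U_\mu$, by
Lemma \ref{lem:potential}(b).

By the triangle inequality, almost everywhere,
\begin{equation}\label{eq:max}
U_{\mu'}\le\max(u,\log|z|),\qquad\text{with equality where }u\ne\log|z| .
\end{equation}
It follows that $U_{\mu'}\le U_\mu$, and so $\Omega_{\mu'}\supset\Omega$. But
$\mu_0(\Omega_{\mu'})\le\beta=\mu_0(\Omega)$. Hence $U_{\mu'}=U_0>\log|z|$ almost
everywhere on $\D\setminus\Omega$, which has positive area. By \eqref{eq:max},
$u=U_0$ almost everywhere on this set, and in particular $u\not\equiv-\infty$.

Lemma \ref{lem:potential}(b) now shows that $u$ has Riesz measure $\mu$. So $u$
differs from $U_\mu$ by a nonpositive harmonic function on $\C$. This function
vanishes somewhere, so $u=U_\mu$. By \eqref{eq:strict} and \eqref{eq:max},
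$U_{\mu'}=U_\mu$ almost everywhere in $\D$. Outside $\D$ both equal $\log|z|$.
Thus $\mu'=\mu$, which completes the proof of Theorem \ref{thm:limits}. \qed

\section{Small determinants for general entries}\label{sec:small}

We now prove Theorem \ref{thm:small}. We show that in a deficient matrix many
entries can be predicted accurately from $\theta$ and the remaining entries. The
predictions are rational functions of $\theta$, which lets us count sign
patterns in place of net points.

\begin{result}[{Warren \cite{Wa}; see \cite[Theorem 6.2.1]{Ma}}]\label{res:warren}
A list of $N$ real polynomials of degree at most $b\ge1$ in $l$ real variables
takes at most $(CbN)^l$ sign vectors in $\{-1,0,1\}^N$.
\end{result}

\begin{result}[{P\'olya; see \cite[Chapter 5]{Ra}}]\label{res:polya}
If $q$ is monic of degree $l\ge1$, then the set $\{|q|\le x^l\}$ has area at most
$\pi x^2$.
\end{result}

Let $\xi$ be a real random variable with variance at least $\frac12$ and fourth
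moment at most $C$. The Paley--Zygmund inequality, applied to the difference of
two independent copies, gives
\begin{equation}\label{eq:PZ}
\sup_w\Prob\big(|\xi-w|\le\tfrac14\big)\le1-c .
\end{equation}
Applied to the real or the imaginary part of $\theta\cdot\chi$, this proves
$\rho_k\le1-c$.

\subsection{A uniform small ball estimate}

\begin{lemma}\label{lem:VC}
Let $\xi_1,\dots,\xi_N$ be independent copies of $\chi$, with $N\le n^2$. Let
$\Theta$ be a semialgebraic subset of a coordinate subspace of dimension $d'$.
Let $r_1,\dots,r_N$ be deterministic ratios of polynomials in
$(\Re\theta,\Im\theta)$ of degree at most $n^3$, with denominators nonzero on
$\Theta$. Suppose that $\Prob(|\theta\cdot\chi-w|\le\varepsilon)\le\rho\le1$ for
all $\theta\in\Theta$ and $w\in\C$. Then
\[
\Prob\big(\exists\,\theta\in\Theta:\
|\theta\cdot\xi_j-r_j(\theta)|\le\varepsilon\text{ for all }j\big)
\le n^{Cd'}(\rho+2/n)^N .
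\]
\end{lemma}

\begin{proof}
Extend $\xi_{j1}=\xi_j$ to an i.i.d.\ array $(\xi_{jl})_{j\le N,\,l\le n}$. Call
$(j,l)$ a \emph{hit} for $\theta$ if
$|\theta\cdot\xi_{jl}-r_j(\theta)|\le\varepsilon$. Let $\mathcal E$ be the event
in the statement. Let $\mathcal E'$ be the event that, for some
$\theta\in\Theta$, every $(j,1)$ is a hit and there are at most $N(\rho n+2)$
hits in total.

Condition on a value of $(\xi_j)$ in $\mathcal E$, and fix a witness $\theta$.
The expected number of hits with $l\ge2$ is at most $\rho Nn$. By Markov's
inequality, there are at most $N(\rho n+1)$ of them with probability at least
$1/(n+1)$. Hence $\Prob(\mathcal E)\le(n+1)\Prob(\mathcal E')$.

Now permute each row of the array by an independent uniform permutation, which
preserves its law. Condition on the array before permuting. By Result
\ref{res:warren}, at most $n^{Cd'}$ sets of hits occur as $\theta$ varies.
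Consider one with $t_j$ hits in row $j$ and $\sum_jt_j\le N(\rho n+2)$. The
probability that every row gets a hit in its first position is
$\prod_j(t_j/n)$. By the arithmetic--geometric mean inequality this is at most
$(\rho+2/n)^N$. A union bound finishes the proof.
\end{proof}

\subsection{Choice of a dominant minor}

Let $z_*$ be the center of $B$, and put $\psi(z)=U_0(z)+|z-z_*|^2$. Suppose that
$X_\theta$ is regular and $\delta$-deficient on $B$, and write $Z=X_\theta-z$.
Maximize
\begin{equation}\label{eq:maximize}
\log|D(z)|-n\psi(z)-\sum_{j=1}^ks_j
\end{equation}
over $0\le k\le\omega$, over the $k$-minors $D(z)$ of $Z$, and over $z\in B$.

We have $\sum_{j\le\omega}s_j\le\delta n/2$. So Lemma \ref{lem:minors}(b) at $z_*$
shows that the maximum exceeds $-\delta n$. Deficiency then excludes $k=0$. Lemma
\ref{lem:minors}(a) excludes $|z-z_*|\ge r/2$, because $r^2/4\ge2\delta$ and
$\omega\log n=o(\delta n)$.

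Let $(k,D,z_0)$ be a maximizer. Let $R$ and $J$ be the sets of deleted rows and
columns. Put $s=s_k$ and $M=|D(z_0)|e^{-n\psi(z_0)}>0$. By maximality in
\eqref{eq:maximize}, for all $z\in B$ and all $(k-1)$-minors $D'$,
\begin{equation}\label{eq:dominant}
|D(z)|\le Me^{n\psi(z)},\qquad |D'(z)|\le Me^{n\psi(z)-s}.
\end{equation}

Define an $n\times k$ matrix $V(z)$ through its rows in $J$ and in $J^c$:
\[
V_J=D(z)I_k,\qquad V_{J^c}=-\operatorname{adj}(Z_{R^cJ^c})\,Z_{R^cJ}.
\]
It is polynomial in $(\theta,z)$ and involves only the rows of $X_\theta$ outside
$R$. The rows of $ZV$ outside $R$ vanish. Up to sign, its remaining entries are
$(k-1)$-minors of $Z$. Consequently, for $z\in B$ and $x\in\C^k$,
\begin{equation}\label{eq:frame}
\|V(z)x\|\ge|D(z)|\,\|x\|,\qquad \max_{a,j}|(ZV)_{aj}|\le Me^{n\psi(z)-s}.
\end{equation}

Let $\mathcal H=L^2(B,e^{-2n\psi}\dd^2z;\C^k)$. Define
$\Phi:\C^n\to\mathcal H$ by $(\Phi y)(z)=V(z)^{\mathsf T}y$, and put
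$\Gamma=\Phi^*\Phi$.

\subsection{The number of constraints}

\begin{lemma}\label{lem:rank}
The matrix $\Gamma$ has at least
\[
m_k:=\Big\lceil\frac{ks_k}{2\log(C_1n/s_k)}\Big\rceil,\qquad C_1=200(K_0+1)^2,
\]
eigenvalues that are at least $M^2e^{-s}$.
\end{lemma}

\begin{proof}
The matrix $\overline\Gamma=\int_BVV^*e^{-2n\psi}\dd^2z$ has the same eigenvalues
as $\Gamma$. Let $P$ be its spectral projection for $[M^2e^{-s},\infty)$, and let
$l$ be the rank of $P$. Then
\begin{equation}\label{eq:offP}
\int_B\|(I-P)V\|_\HS^2\,e^{-2n\psi}\dd^2z\le nM^2e^{-s}.
\end{equation}

Let $B'\subset B$ be the disc with center $z_0$ and squared radius $s/(100n)$.
Its area exceeds $1/n$. By \eqref{eq:dominant}, the function
$v=\log(|D|/M)-n\psi$ is nonpositive on $B$, and $v(z_0)=0$. Since
$\Delta\psi=6$, the function $v+\frac32n|z-z_0|^2$ is subharmonic. So the mean of
$v$ over $B'$ is at least $-s/100$. Apply Markov's inequality to this bound and
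to \eqref{eq:offP}. On a subset $B''$ with at least half the area of $B'$, we get
\[
|D|\ge Me^{n\psi-s/10},\qquad \|(I-P)V\|\le4nMe^{n\psi-s/2}.
\]

For $z\in B''$, \eqref{eq:frame} now gives
\[
\|(I-P)Vx\|\le4ne^{-2s/5}\|Vx\|,\qquad \|ZVx\|\le ne^{-9s/10}\|Vx\| .
\]
Thus the vectors $y=PVx$ form a $k$-dimensional subspace of the range of $P$.
Since $\|Z\|\le K_0+1$ and $s\ge n^{1/50}$, they satisfy
$\|Zy\|\le e^{-s/4}\|y\|$.

Let $q$ be the characteristic polynomial of the compression of $X_\theta$ to the
range of $P$. It is monic of degree $l\ge k$. For $z\in B''$ the compression of
$Z$ has $k$ singular values that are at most $e^{-s/4}$. So
$|q|\le e^{-ks/4}(K_0+1)^l$ on $B''$. Result \ref{res:polya} yields
\[
\frac s{200n}\le(K_0+1)^2e^{-ks/(2l)},
\]
which is the claim.
\end{proof}

\subsection{Concluding the proof of Theorem \ref{thm:small}}

Fix $k$, $R$ and $J$, and put $m=m_k$. By Lemma \ref{lem:rank} we may assume
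$m\le n$. Condition on the vectors $\chi_{ij}$ with $i\notin R$. Then $V$, $\Phi$
and $\Gamma$ are deterministic functions of $\theta$. The entries of $\Gamma$ are
polynomials in $(\Re\theta,\Im\theta)$ of degree at most $2n$.

\textbf{A short list of column sets:} We claim that there is a list of at most
$n^{Cd'}$ sets $\mathcal I\subset\{1,\dots,n\}$ of size $m$ with the following
property. If $\theta\in\Theta$, $\tau>0$, and $\Gamma(\theta)$ has $m$ eigenvalues
that are at least $\tau$, then some $\mathcal I$ on the list satisfies
\begin{equation}\label{eq:goodI}
\Gamma(\theta)_{\mathcal I\mathcal I}\ge\frac\tau{4n^2}.
\end{equation}

To see this, put $\Pi=\Gamma(\Gamma+\tau)^{-1}$. It is rational in
$(\Re\theta,\Im\theta,\tau)$, with positive denominator $\det(\Gamma+\tau)$ and
degree $O(n^2)$. Also $0\le\Pi\le I$. Compare the real and imaginary parts of all
its entries with all multiples of $n^{-4}$ in $[-1,1]$. By Result
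\ref{res:warren}, this splits the pairs $(\theta,\tau)$ into at most $n^{Cd'}$
classes. Within a class, $\Pi$ varies by at most $2n^{-3}$ in norm.

Suppose a class contains a point at which $\Pi$ has $m$ eigenvalues that are at
least $\frac12$. Let $T$ be an $n\times m$ matrix of corresponding orthonormal
eigenvectors. Add to the list a set of rows $\mathcal I$ that maximizes
$|\det T_{\mathcal I}|$. By Cramer's rule, the entries of $TT_{\mathcal I}^{-1}$
have modulus at most one, so $\|T_{\mathcal I}^{-1}\|\le n$. Since
$\Pi\ge\frac12TT^*$, we have $\Pi_{\mathcal I\mathcal I}\ge1/(2n^2)$ at this
point. Hence $\Pi_{\mathcal I\mathcal I}\ge1/(4n^2)$ on the whole class. As
$\Gamma\ge\tau\Pi$, the claim follows.

\textbf{Prediction of the entries:} Suppose that $X_\theta$ is regular and
deficient, with maximizer of type $(k,R,J)$. By Lemma \ref{lem:rank},
\eqref{eq:goodI} holds with $\tau=M^2e^{-s}$ for some $\mathcal I$ on the list.
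For $a\in R$, let $x_a\in\C^n$ be the $a$th row of $X_\theta$. Let
$\varphi_a\in\mathcal H$ be $z$ times the $a$th row of $V(z)$. Then
$\Phi x_a-\varphi_a$ is the $a$th row of $ZV$, and \eqref{eq:frame} gives
\[
\|\Phi x_a-\varphi_a\|_{\mathcal H}\le\sqrt{\pi k}\,Me^{-s}.
\]
Write $\Phi_{\mathcal I}$ for the restriction of $\Phi$ to $\C^{\mathcal I}$. The
operator $\Gamma_{\mathcal I\mathcal I}^{-1}\Phi_{\mathcal I}^*$ has norm at most
$2n\tau^{-1/2}$. Applying it, we obtain
\[
\sqrt n\,\big\|x_{a,\mathcal I}-\Gamma_{\mathcal I\mathcal I}^{-1}\Phi_{\mathcal I}^*
\big(\varphi_a-\Phi_{\mathcal I^c}x_{a,\mathcal I^c}\big)\big\|
\le Cn^2e^{-s/2}\le e^{-s/3}.
\]
In other words,
\[
|\theta\cdot\chi_{aj}-r_{aj}(\theta)|\le e^{-s_k/3}\qquad
\text{for all }(a,j)\in R\times\mathcal I .
\]
The $r_{aj}$ are rational functions of degree at most $n^3$ with denominator
$\det\Gamma_{\mathcal I\mathcal I}$. Their coefficients depend only on the vectors
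$\chi_{ij}$ with $(i,j)\notin R\times\mathcal I$.

\textbf{Summation:} For each $\mathcal I$ on the list, condition on all these
vectors. Apply Lemma \ref{lem:VC} with $N=km_k$ on the set
$\Theta\cap\{\det\Gamma_{\mathcal I\mathcal I}\ne0\}$. Summing over $\mathcal I$,
$R$, $J$ and $k$ bounds the probability in the theorem by
\[
n^{Cd'}\sum_{1\le k\le\omega}n^{2k}\rho_k^{\,km_k}.
\]
We have $m_k\ge cn^{1/50}/\log n$ and $\rho_k\le1-c$, so
$n^{2k}\rho_k^{km_k/2}\le1$. Finally,
\[
km_k\ge\frac{\delta n\sqrt k}{16\log(8C_1k^{3/2}/\delta)}\ge c\,\delta^2nk^{1/3}.
\]
This proves Theorem \ref{thm:small}. \qed

\section{Density bound for the eigenvalues}\label{sec:density}

It remains to prove Theorem \ref{thm:density}. We put a regular matrix in Schur
form and cut it into blocks. A tiny change of the diagonal blocks gives it a
Vandermonde determinant at least as large as the typical one, whatever its
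spectrum was. These blocks have only $o(n^2/\log n)$ entries, so the change costs
a factor $e^{o(n^2)}$ in volume.

Put $L=\lceil\log^2n\rceil$ and $\varepsilon=n^{-K-4}$. Split $\{1,\dots,n\}$
into $L$ consecutive blocks of size at most $2n/L$. All error terms in this
section are uniform in the matrices involved.

\subsection{Perturbation of the diagonal blocks}

\begin{lemma}\label{lem:blocks}
Let $Y\in\Reg$ be block upper triangular, with block diagonal part $A$. There is
a block diagonal $A'$ with $\|A'-A\|_\HS\le n\varepsilon$ whose eigenvalues
satisfy
\[
\sideset{}{'}\sum_{i,j}\log|\lambda_i'-\lambda_j'|\ge-\frac{n^2}4-o(n^2).
\]
The sum runs over ordered pairs of eigenvalues from different blocks.
\end{lemma}

\begin{proof}
Fix $|z|\le K_0+1$, and take a $k$-minor of $Y-z$ as in Lemma
\ref{lem:minors}(b). Consider a nonzero term of its Leibniz expansion, and one of
the $L-1$ cuts between blocks. Every retained column before the cut is matched to
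a row before the cut. Before the cut, the retained rows outnumber the retained
columns by at most $k$. So at most $k$ factors of the term cross this cut, and at
most $kL$ factors lie outside the diagonal blocks.

Group the terms by the positions of these factors. There are at most
$(n^2+1)^{kL}$ groups. Each group sums to a $k'$-minor of $A-z$, with
$k'\le k(L+1)$, times a number of modulus at most $K_0^{kL}$. Since
$\omega L\log n=o(n)$, one of these minors of $A-z$ has modulus at least
$e^{nU_0(z)-o(n)}$.

Let $E$ be block diagonal, with independent entries in the blocks, each uniform
on the circle of radius $\varepsilon$. Put $A'=A+E$. The polynomial
$\det(A+E-z)$ is affine in each entry of $E$. A nonzero minor of $A-z$ deletes
equally many rows and columns from each block. Up to sign, the minor found above
is therefore the coefficient of a monomial of degree $k'$ in these entries. For
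$\zeta$ uniform on the circle of radius $\varepsilon$, Jensen's formula gives
$\E\log|a+b\zeta|=\log\max(|a|,\varepsilon|b|)$. Using this one variable at a
time, and noting that $k'\log\varepsilon=o(n)$, we get
\begin{equation}\label{eq:mahler}
\E\log|\det(A'-z)|\ge nU_0(z)-o(n),\qquad|z|\le K_0+1 .
\end{equation}

Integrating against $\mu_0$ gives $\E\sum_iU_0(\lambda_i')\ge-n/4-o(n)$. Since
$\|A'\|\le K_0+1$, a single block contributes at most $Cn/L=o(n)$ to
$\log|\det(A'-z)|$. Thus \eqref{eq:mahler} remains true when any one block is
omitted. The omitted block is independent of the others, so we may take $z$ to be
any of its eigenvalues. Summing over these eigenvalues and over the blocks,
\[
\E\sideset{}{'}\sum_{i,j}\log|\lambda_i'-\lambda_j'|
\ge n\,\E\sum_iU_0(\lambda_i')-o(n^2)\ge-\frac{n^2}4-o(n^2).
\]
Some value of $E$ satisfies the same bound.
\end{proof}

\subsection{Concluding the proof of Theorem \ref{thm:density}}

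Write an upper triangular matrix as $\Lambda+S+N$. Here
$\Lambda=\operatorname{diag}(\lambda)$, the matrix $S$ is the strictly upper
triangular part inside the diagonal blocks, and $N$ is the part above these
blocks.

\begin{result}[{Schur coordinates \cite[Section 6.3]{HKPV}}]\label{res:schur}
There is a constant $c_n>0$ such that, for every Borel function $f\ge0$ on
$\C^{n\times n}$,
\[
\int f(Y)\,\dd Y=c_n\int f\big(W(\Lambda+S+N)W^*\big)\,|\Van(\lambda)|^2\,
\dd\lambda\,\dd S\,\dd N\,\dd W .
\]
Here $\dd W$ is Haar measure on the unitary group, and the other measures are
Lebesgue measures.
\end{result}

Let $g$ be the density of $\theta\cdot\chi$, so that $X_\theta$ has density
$w(Y)=\prod_{i,j}ng(\sqrt n\,Y_{ij})$. Define $\widetilde w$ in the same way from
\[
\widetilde g(x)=g(x)+n^{-2}\mathbf 1_{\{|x|\le2K_0\sqrt n\}} .
\]
Then $\int\widetilde w\le(1+C/n)^{n^2}\le e^{Cn}$. By Condition \ref{cond:B} and
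the choice of $\varepsilon$,
\begin{equation}\label{eq:envelope}
w(Y)\le\widetilde w(Y')\qquad\text{whenever }\|Y\|\le K_0
\text{ and }\|Y-Y'\|_\HS\le3n\varepsilon .
\end{equation}

For block diagonal $A$, put
\begin{align*}
\Psi(A)&=c_n\int(\mathbf 1_{\Reg}w)\big(W(A+N)W^*\big)\,\dd N\,\dd W,\\
\widetilde\Psi(A)&=c_n\int\widetilde w\big(W(A+N)W^*\big)\,\dd N\,\dd W .
\end{align*}
Conjugation by a block diagonal unitary matrix preserves $\dd N$, so it leaves
$\widetilde\Psi$ unchanged. The set $\Reg$ is invariant under all unitary
conjugations, and its elements have Hilbert--Schmidt norm at most $K_0\sqrt n$.
By Result \ref{res:schur},
\begin{equation}\label{eq:probSchur}
\Prob\big(X_\theta\in\Reg,\ \lambda(X_\theta)\in\mathcal A\big)
=\int_{\mathcal A}|\Van(\lambda)|^2\int_{\|S\|_\HS\le K_0\sqrt n}
\Psi(\Lambda+S)\,\dd S\,\dd\lambda .
\end{equation}

Suppose that $\Psi(A)>0$. Then $A+N$ is regular for some $N$, and Lemma
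\ref{lem:blocks} provides a matrix $A'$. Conjugate $A'$ to a triangular matrix
$\Lambda'+S'$ by a block diagonal unitary. Let $\mathcal P$ be the polydisc
$\{\max_i|\lambda_i-\lambda_i'|\le\varepsilon\}$. By \eqref{eq:envelope} and the
invariance of $\widetilde\Psi$,
\[
\Psi(A)\le\widetilde\Psi(\Lambda+S)\qquad
\text{for }\lambda\in\mathcal P,\ \|S-S'\|_\HS\le\varepsilon .
\]
Let $b(x)$ be the volume of the ball $\{\|S\|_\HS\le x\}$. Result
\ref{res:schur}, applied to $\widetilde w$, gives
\begin{equation}\label{eq:mass}
e^{Cn}\ge\int\widetilde\Psi(\Lambda+S)\,|\Van(\lambda)|^2\,\dd\lambda\,\dd S
\ge\Psi(A)\,b(\varepsilon)\int_{\mathcal P}|\Van(\lambda)|^2\,\dd\lambda .
\end{equation}

For $i\ne j$, the mean of $\log|\lambda_i-\lambda_j|$ over $\mathcal P$ is at
least $\log|\lambda_i'-\lambda_j'|$, by subharmonicity. It is also at least
$\log\varepsilon-\frac12$, which is the minimum of the potential of the uniform
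law on a disc of radius $\varepsilon$. Use the first bound for pairs from
different blocks, and the second for the at most $2n^2/L$ other pairs. Jensen's
inequality and Lemma \ref{lem:blocks} give
\[
\int_{\mathcal P}|\Van(\lambda)|^2\,\dd\lambda
\ge(\pi\varepsilon^2)^n\exp\Big(-\frac{n^2}4-o(n^2)-\frac{Cn^2\log n}L\Big)
=e^{-n^2/4-o(n^2)} .
\]

By \eqref{eq:mass}, $\Psi(A)\le e^{n^2/4+o(n^2)}/b(\varepsilon)$ for every block
diagonal $A$. The space of matrices $S$ has real dimension at most $2n^2/L$, so
\[
\frac{b(K_0\sqrt n)}{b(\varepsilon)}
\le\Big(\frac{K_0\sqrt n}\varepsilon\Big)^{2n^2/L}=e^{o(n^2)} .
\]
The inner integral in \eqref{eq:probSchur} is therefore at most
$e^{n^2/4+o(n^2)}$. This proves Theorem \ref{thm:density}. \qed

\end{document}
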